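\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\Sb}{\mathbf{S}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\Pit}{\tilde{\Pi}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Rmk}{Remark}

\begin{document}
\title{Block Leverage Score Sampling with Elementary Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block leverage score sampling compresses a matrix with $d$ columns by keeping a few random blocks of $\tau$ rows. The main theorem of Charalambides, Pilanci and Hero states that it produces an $\ell_2$-subspace embedding, and is derived from a quoted matrix Chernoff bound. We prove the embedding guarantee from first principles in under a page, using the spectral theorem, one-variable calculus and Markov's inequality. The one idea is that $g(t)=\tr e^{\Hb+t\Yb}$ satisfies $g''\leqslant g'$ when $\mathbf{0}\preceq\Yb\preceq\Ib$. We also correct the statement. Its sample size contains a factor $1/\tau$, and it is false if the implied constant is independent of $\tau$. We prove it for every input with the constant $3\tau/\rho$, where $\rho\in[1,\tau]$ is the block stable rank, and we show that a constant of order $\tau$ is necessary in the worst case.
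\end{abstract}

\begin{IEEEkeywords}
Randomized Numerical Linear Algebra, Subspace Embeddings, Leverage Scores, Block Sampling, Matrix Concentration.
\end{IEEEkeywords}

\section{Introduction}

In this work we give a short, self-contained proof that block leverage score sampling yields an $\ell_2$-subspace embedding. This guarantee is the main theorem of Charalambides, Pilanci and Hero \cite[Theorem 1]{CPH23}, who use it to design a gradient coding scheme for distributed linear regression.

A sketch replaces a tall matrix $\Ab\in\R^{N\times d}$ by a shorter matrix $\Sb\Ab$. It is a $(1\pm\epsilon)$ embedding if $\|\Sb\Ab\xb\|_2^2$ is within a factor $1\pm\epsilon$ of $\|\Ab\xb\|_2^2$ for every $\xb$. The sketch of \cite{CPH23} draws $q$ blocks of $\tau$ rows, with probabilities at least $\beta$ times the normalized block leverage scores. It is stated there that this gives an embedding, with probability at least $1-\delta$, for
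\begin{equation}
\label{printed}
  q=\Theta\left(\frac{d}{\tau}\cdot\frac{\log(2d/\delta)}{\beta\epsilon^2}\right).
\end{equation}

The factor $1/\tau$ needs a correction. \textit{If the constant in \eqref{printed} is meant to be independent of $\tau$, the statement is false}, because a block may have rank one however many rows it has. The tail bound obtained in \cite[Appendix A]{CPH23} is $2d\,e^{-q\epsilon^2\Theta(\beta/d)}$, and inserting \eqref{printed} into it gives $2d\,(\delta/2d)^{\Theta(1/\tau)}$ rather than $\delta$. That argument therefore supports \eqref{printed} with a constant proportional to $\tau$. We prove this version in full, with no additional hypothesis. The same proof gives an absolute constant when the blocks have stable rank of order $\tau$.

Our contributions are:
\begin{enumerate}
  \item a proof of the embedding guarantee which quotes no matrix concentration bound or trace inequality (Theorem \ref{main_thm}),
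  \item a counterexample to \eqref{printed} with an absolute constant (Proposition \ref{counter_prop}),
  \item a lower bound showing that the corrected sample size is optimal in the worst case, for every $\tau$ (Theorem \ref{lower_thm}).
\end{enumerate}

Subsections \ref{rel_conc} and \ref{rel_block} review earlier work, and Section \ref{not_sec} fixes notation. The entire proof of the guarantee is in Subsection \ref{main_subsec}. Subsection \ref{size_subsec} and the appendix concern only the factor $1/\tau$, and Section \ref{concl_sec} concludes.

\subsection{Related Work on Matrix Concentration}
\label{rel_conc}

The proof in \cite{CPH23} follows the analysis of row sampling in \cite{Woo14}. It bounds the norm and variance of a centered summand, and leaves the main difficulty to a matrix Chernoff bound. The usual routes to such bounds are listed in Table \ref{comp_table}.

The closest to ours is that of Ahlswede and Winter \cite{AW02}, from whom we take the idea of bounding the expected trace exponential one summand at a time. They remove a summand with the Golden--Thompson inequality $\tr e^{\Hb+\Xb}\leqslant\tr(e^{\Hb}e^{\Xb})$, on which \cite{Oli10} also relies. Its classical proof combines the Lie product formula with an inductive inequality for traces of long products \cite{FT14}. It also follows from the recent non-commutative binomial theorem of \cite{KM26}. Tropp \cite{Tro12} instead uses Lieb's concavity theorem, as does the recent analysis of online sampling in \cite{GKPZZ26}.

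Two known routes avoid both of these tools. The moment method of \cite{Tro16} bounds the expected norm through symmetrization and a matrix Khintchine inequality. The method of exchangeable pairs \cite{MJCFT14} gives exponential tails. It constructs a resampled copy of the sum, establishes a Stein identity, and derives a two-matrix mean value trace inequality from Klein's inequality. It then bounds a conditional variance, and solves a differential inequality for the moment generating function. Our proof shares one scalar estimate with it, namely that the average of $e^x$ over an interval is at most the average of its endpoint values. We apply this estimate in the eigenbasis of a single deterministic matrix. No second copy or variance is needed, and the probabilistic part is just the scalar Chernoff argument.

The ingredients of Lemma \ref{step_lem} are known. The bound $\frac{d^2}{dt^2}\tr e^{\Hb+t\Yb}\leqslant\tr(\Yb^2e^{\Hb+t\Yb})$, which we reprove, appears in work on semidefinite optimization \cite{Nes07}; see also \cite{JN08}, \cite[Lemma 2]{CDST19} and \cite[Corollary 56]{KL24}. Bounding one derivative by the previous one and integrating is familiar from self-concordant analysis \cite{Bac10}. The conclusion of the lemma is the consequence of Golden--Thompson that the method of \cite{AW02} needs, and Theorem \ref{main_thm} can likewise be deduced from \cite{AW02,Tro12}. What we add is the observation that $\Yb^2\preceq\Yb$ turns the second derivative bound into $g''\leqslant g'$, which gives that consequence directly and with no loss. We are not aware of an earlier proof by this route.

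\begin{table}[h]
\centering
\begin{tabular}{|l||l|l|}
\hline
\textbf{Route} & \textbf{Matrix Inequality Required} & \textbf{Probabilistic Argument}\\
\hline\hline
\cite{AW02} & Golden--Thompson & one summand at a time\\ \hline
\cite{Tro12} & Lieb's concavity theorem & subadditivity of matrix cumulants\\ \hline
\cite{Tro16} & matrix Khintchine & symmetrization and moments\\ \hline
\cite{MJCFT14} & mean value trace inequality & Stein pair and conditional variance\\ \hline
\textit{This paper} & $g''\leqslant g'$, proved in \eqref{key} & one summand at a time\\ \hline
\end{tabular}
\caption{Routes to concentration of the sampled Gram matrix. The earlier works also treat more general random matrices.}
\label{comp_table}
\end{table}

\subsection{Related Work on Block Sampling}
\label{rel_block}

Oswal, Jain, Xu and Eriksson \cite{OJXE17} use block leverage scores for $CUR$ decompositions. They introduce the block stable rank, and their Frobenius norm guarantees improve by this factor, with rank-one blocks as the worst case. We adopt their parameter, which plays the same role in the spectral norm.

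\section{Notation and Background}
\label{not_sec}

All matrices are real and all logarithms are natural. We write $\eb_i$ for a standard basis vector, $\mathbf{1}_n$ for the all-ones column of length $n$, and $\Xb\preceq\Yb$ when $\Yb-\Xb$ is positive semidefinite.

\subsection{Leverage Scores}

Let $\Ab\in\R^{N\times d}$ have rank $d$, with $N=K\tau$, and let the columns of $\Ub\in\R^{N\times d}$ be an orthonormal basis of its range. Split the rows of $\Ub$ into blocks $\Ub_1,\ldots,\Ub_K\in\R^{\tau\times d}$, so that $\sum_i\Ub_i^\top\Ub_i=\Ib_d$. The \textit{normalized block leverage scores} and the \textit{block stable rank} are
\[
  \Pi_i=\frac{\|\Ub_i\|_F^2}{d} \qquad\text{and}\qquad \rho=\min_{i:\,\Ub_i\neq\mathbf{0}}\frac{\|\Ub_i\|_F^2}{\|\Ub_i\|_2^2}.
\]
We always have $1\leqslant\rho\leqslant\tau$. We sample from any distribution $\Pit$ with $\Pit_i\geqslant\beta\Pi_i$ for all $i$, where $\beta\in(0,1]$.

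\subsection{Subspace Embedding}

Throughout, $\epsilon,\delta\in(0,1)$. As $\Ab$ and $\Ub$ have the same range, $\Sb$ is a $(1\pm\epsilon)$ $\ell_2$-subspace embedding of $\Ab$ exactly when
\begin{equation}
\label{emb}
  \|\Ib_d-\Ub^\top\Sb^\top\Sb\Ub\|_2\leqslant\epsilon .
\end{equation}

\section{Subspace Embedding from Elementary Calculus}

In this section we first prove the guarantee, and then determine how the sample size can depend on the block size.

\subsection{Block Leverage Score Sampling}
\label{main_subsec}

Algorithm \ref{alg} restates the sketch of \cite{CPH23}.

\begin{algorithm}[h]
\caption{The block sampling sketch of \cite{CPH23}}
\label{alg}
\KwIn{distribution $\Pit$ on $\{1,\ldots,K\}$, block size $\tau$, number of trials $q$}
\KwOut{$\Sb\in\R^{q\tau\times N}$}
draw $i_1,\ldots,i_q$ independently from $\Pit$\;
for each $j$, let the $j^{th}$ block of rows of $\Sb$ be $(q\Pit_{i_j})^{-1/2}\,\eb_{i_j}^\top\otimes\Ib_\tau$\;
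\end{algorithm}

\begin{Thm}
\label{main_thm}
The sketch of Algorithm \ref{alg} satisfies
\[
  \Pr\big[\|\Ib_d-\Ub^\top\Sb^\top\Sb\Ub\|_2>\epsilon\big]\leqslant 2d\exp\left(-\frac{q\rho\beta\epsilon^2}{3d}\right).
\]
Hence \eqref{emb} holds with probability at least $1-\delta$ whenever
\[
  q\geqslant\frac{3d}{\rho}\cdot\frac{\log(2d/\delta)}{\beta\epsilon^2}.
\]
In particular, $q\geqslant3d\log(2d/\delta)/(\beta\epsilon^2)$ suffices for every $\Ab$ and every $\tau$.
\end{Thm}

We first bound the effect of a single trial on the trace exponential.

\begin{Lemma}
\label{step_lem}
Let $\Hb,\Yb\in\R^{d\times d}$ be symmetric, with $\mathbf{0}\preceq\Yb\preceq\Ib_d$. For every $\theta\in\R$,
\[
  \tr e^{\Hb+\theta\Yb}\leqslant\tr e^{\Hb}+(e^\theta-1)\tr(\Yb e^{\Hb}).
\]
\end{Lemma}

\begin{proof}
Let $\Mb=\Hb+t\Yb$ and $g(t)=\tr e^{\Mb}$. We have\footnote{This is Duhamel's formula. Integrating the derivative of $s\mapsto e^{s(\Mb+h\Yb)}e^{(1-s)\Mb}$ over $[0,1]$ gives $e^{\Mb+h\Yb}-e^{\Mb}=h\int_0^1e^{s(\Mb+h\Yb)}\Yb e^{(1-s)\Mb}\,ds$. Divide by $h$ and let $h\to0$.}
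$\frac{d}{dt}e^{\Mb}=\int_0^1e^{s\Mb}\Yb e^{(1-s)\Mb}\,ds$, so
\[
  g'(t)=\tr(\Yb e^{\Mb}) \qquad\text{and}\qquad g''(t)=\int_0^1\tr\big(\Yb e^{s\Mb}\Yb e^{(1-s)\Mb}\big)\,ds .
\]
Fix $t$, and evaluate these traces in an orthonormal basis in which $\Mb=\diag(\lambda_1,\ldots,\lambda_d)$. Convexity of the scalar exponential, symmetry of $\Yb$, and $\Yb^2\preceq\Yb$ give, in turn,
\begin{equation}
\label{key}
  g''(t)=\sum_{i,j}\Yb_{ij}^2\int_0^1e^{s\lambda_j+(1-s)\lambda_i}\,ds
  \leqslant\sum_{i,j}\Yb_{ij}^2\,\frac{e^{\lambda_i}+e^{\lambda_j}}{2}
  =\sum_i(\Yb^2)_{ii}\,e^{\lambda_i}
  \leqslant\sum_i\Yb_{ii}\,e^{\lambda_i}=g'(t).
\end{equation}
Thus $e^{-t}g'(t)$ is non-increasing. So $g'(t)\leqslant e^tg'(0)$ for $t\geqslant0$, and the reverse holds for $t\leqslant0$. Integrating from $0$ to $\theta$ yields $g(\theta)-g(0)\leqslant(e^\theta-1)g'(0)$, for either sign of $\theta$.
\end{proof}

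\begin{proof}[Proof of Theorem \ref{main_thm}]
Let $p=\rho\beta/d$ and $\mu=pq$, and note that $p\|\Ub_i\|_2^2\leqslant\beta\Pi_i\leqslant\Pit_i$ for all $i$. In particular, a block with $\Pit_i=0$ is zero. The independent matrices $\Yb_j=p\,\Ub_{i_j}^\top\Ub_{i_j}/\Pit_{i_j}$ therefore satisfy
\[
  \mathbf{0}\preceq\Yb_j\preceq\Ib_d \qquad\text{and}\qquad \E[\Yb_j]=p\sum_i\Ub_i^\top\Ub_i=p\,\Ib_d .
\]
Let $\Zb_k=\Yb_1+\cdots+\Yb_k$, so that $\Zb_0=\mathbf{0}$ and $\Zb_q=\mu\,\Ub^\top\Sb^\top\Sb\Ub$.

Apply Lemma \ref{step_lem} with $\Hb=\theta\Zb_{k-1}$ and $\Yb=\Yb_k$. These are independent, so
\[
  \E\big[\tr e^{\theta\Zb_k}\big]\leqslant\big(1+p(e^\theta-1)\big)\,\E\big[\tr e^{\theta\Zb_{k-1}}\big]\leqslant e^{p(e^\theta-1)}\,\E\big[\tr e^{\theta\Zb_{k-1}}\big].
\]
For $|\theta|\leqslant1$, the exponential series gives $e^\theta-1-\theta\leqslant(e-2)\theta^2\leqslant3\theta^2/4$. Iterating from $\tr e^{\theta\Zb_0}=d$, we get
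\[
  \E\big[\tr e^{\theta(\Zb_q-\mu\Ib_d)}\big]\leqslant d\,e^{\mu(e^\theta-1-\theta)}\leqslant d\,e^{3\mu\theta^2/4}.
\]

If \eqref{emb} fails, then $\Zb_q-\mu\Ib_d$ has an eigenvalue of absolute value greater than $\epsilon\mu$. The trace on the left then exceeds $e^{2\mu\epsilon^2/3}$ for one of the two values $\theta=\pm2\epsilon/3$. For each of them its mean is at most $d\,e^{\mu\epsilon^2/3}$. By Markov's inequality, \eqref{emb} fails with probability at most $2d\,e^{-\mu\epsilon^2/3}$.
\end{proof}

\subsection{Dependence on the Block Size}
\label{size_subsec}

Theorem \ref{main_thm} is \eqref{printed} with the constant $3\tau/\rho$. This is at most $3\tau$, and is bounded when $\rho=\Omega(\tau)$. No absolute constant works for all inputs.

\begin{Prop}
\label{counter_prop}
Fix $C>0$ and $\epsilon,\delta\in(0,1)$, and let $\beta=1$. For all large $d$ and $\tau=\lceil\sqrt d\,\rceil$, there are matrices $\Ab\in\R^{N\times d}$, with $N$ arbitrarily large, for which \eqref{emb} fails with probability one whenever $q\leqslant C\frac{d}{\tau}\log(2d/\delta)/\epsilon^2$.
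\end{Prop}

\begin{proof}
For any integer $m\geqslant1$, take $\Ab=\Ub=(m\tau)^{-1/2}\,\Ib_d\otimes\mathbf{1}_{m\tau}$. Each of the $K=md$ blocks consists of $\tau$ equal rows, so $\Sb\Ub$ has rank at most $q$. For large $d$, the assumed bound implies $q<d$. Then $\Sb\Ub$ has a nonzero null vector, and the left side of \eqref{emb} is at least $1$.
\end{proof}

\begin{Rmk}
A large stable rank is needed on every input, not only this one. If $\beta=1$ and \eqref{emb} holds, then each sampled block satisfies $\Ub_i^\top\Ub_i/(q\Pi_i)\preceq\Ub^\top\Sb^\top\Sb\Ub\preceq2\Ib_d$. Hence $\|\Ub_i\|_F^2/\|\Ub_i\|_2^2\geqslant d/(2q)$. For $q$ as in Proposition \ref{counter_prop}, this is at least $\tau\epsilon^2/(2C\log(2d/\delta))$.
\end{Rmk}

Next, we show that no bound in terms of $d,\tau,\beta,\epsilon,\delta$ alone improves on Theorem \ref{main_thm} by more than a constant factor, once $d/\delta$ is large.

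\begin{Thm}
\label{lower_thm}
Let $d\geqslant4$, $\tau\geqslant1$, $\beta\in(0,1]$, $\epsilon\in(0,1)$ and $\delta\in(0,1/2]$. There are a matrix $\Ab$ and a distribution with $\Pit_i\geqslant\beta\Pi_i$, for which \eqref{emb} holds with probability at least $1-\delta$ only if
\[
  q\geqslant\frac{d}{3}\cdot\frac{\log(2d/\delta)-10}{\beta\epsilon^2}.
\]
\end{Thm}

\begin{proof}
We use the standard balls-in-bins example, in which each nonzero block carries one coordinate, and bound the probability that no coordinate is oversampled. The calculation is in Appendix \ref{lower_app}.
\end{proof}

\section{Conclusion and Future Work}
\label{concl_sec}

The embedding guarantee for block leverage score sampling follows from the scalar Chernoff argument and the single computation \eqref{key}. The case $\tau=1$ is the classical theorem on leverage score sampling of rows. For larger blocks, the saving in the number of trials comes from their stable rank, and their size alone guarantees none.

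Our proof uses the fact that each summand has mean proportional to the identity. It would be interesting to find an equally short argument for the bounds of \cite{Tro12}, in which the means may differ and only their sum is controlled.

\appendices
\section{Proof of Theorem \ref{lower_thm}}
\label{lower_app}

We recall two classical scalar inequalities. Neither is used in the proof of Theorem \ref{main_thm}.
\begin{itemize}
  \item (Mallows \cite{Mal68}) If $(n_1,\ldots,n_K)$ is multinomial, then $\Pr[n_i\leqslant a_i\text{ for all }i]\leqslant\prod_i\Pr[n_i\leqslant a_i]$ for any $a_1,\ldots,a_K$.
  \item (Slud \cite{Slu77}) If $n$ is binomial with $q$ trials and success probability $0<p\leqslant1/4$, and $k$ is an integer with $pq\leqslant k\leqslant q$, then $\Pr[n\geqslant k]\geqslant\Pr\big[G\geqslant(k-pq)/\sqrt{pq(1-p)}\,\big]$, where $G$ is standard normal.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{lower_thm}]
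Let $\Ab=\Ub$ have blocks $\Ub_i=\eb_1\eb_i^\top\in\R^{\tau\times d}$ for $i\leqslant d$, and $\Ub_{d+1}=\mathbf{0}$. Put $p=\beta/d\leqslant1/4$ and $\mu=pq$. Take $\Pit_i=p$ for $i\leqslant d$, and $\Pit_{d+1}=1-\beta$. If block $i$ is drawn $n_i$ times, then
\[
  \Ub^\top\Sb^\top\Sb\Ub=\diag(n_1/\mu,\ldots,n_d/\mu),
\]
so \eqref{emb} implies $1\leqslant n_i\leqslant(1+\epsilon)\mu$ for all $i\leqslant d$.

Suppose that \eqref{emb} has probability at least $1-\delta$. Then $\mu>1/2$. Let $k=\lfloor(1+\epsilon)\mu\rfloor+1$, which satisfies $\mu\leqslant k\leqslant q$, and let $\eta=\Pr[n_1\geqslant k]$. By Mallows' inequality,
\[
  e^{-2\delta}\leqslant1-\delta\leqslant(1-\eta)^d\leqslant e^{-\eta d},
\]
so $\eta\leqslant2\delta/d$. On the other hand, $z=(k-\mu)/\sqrt{\mu(1-p)}$ is non-negative, and
\[
  z^2\leqslant\frac{4(\epsilon\mu+1)^2}{3\mu}\leqslant\frac83\Big(\epsilon^2\mu+\frac1\mu\Big)\leqslant3\epsilon^2\mu+6 .
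\]
By Slud's inequality,
\[
  \eta\geqslant\Pr[z\leqslant G\leqslant z+1]\geqslant\frac{e^{-(z+1)^2/2}}{\sqrt{2\pi}}\geqslant e^{-z^2-2}\geqslant e^{-3\epsilon^2\mu-8}.
\]
The two bounds on $\eta$ give $3\epsilon^2\mu\geqslant\log\big(d/(2\delta)\big)-8\geqslant\log(2d/\delta)-10$. Substituting $\mu=q\beta/d$ completes the proof.
\end{proof}

\end{document}
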